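# A Square Law for the Multi-Prior Lasso with Variable Lists under Gaussian Design

Claude

*Autonomous unpublished manuscript*

## Abstract

The adaptive Multi-Prior Lasso of Xu, Liang, Ma and Zhang (2026) turns each of several published variable lists into a fitted model and shrinks toward a weighted average of these fits. We determine how much this can gain. We consider the Gaussian linear model with independent Gaussian covariates, $p\ge n$, a bounded signal-to-noise ratio, a growing number $s=o(p)$ of signals with $s\log(p/s)=o(n)$, and $(p/s)^{o(1)}$ lists of length $O(s)$. We find, to first order, the smallest error attainable by any choice of weights and tuning parameters. It is a weighted distance from the true support to the convex hull of the lists.

In $\ell_1$ loss, several lists are no better than the best one. In squared loss, among fits with $o(n/\log(p/s))$ variables, a square law holds: if the best single list multiplies the Lasso error by $q$, all lists together cannot multiply it by less than $q^2$. In sup norm, for sparser models with signals above the noise threshold and fits without false positives, the factor is $1-1/\rho$, where $\rho$ is the fractional covering number of the support. For a fixed number $M$ of independent lists with miss probability $q$, and signals above the threshold, the method's best squared-error factor is $q^2+q(1-q)/M$. By comparison, the minimax factor is $q/\{q+M(1-q)\}$ over sums of arbitrary single-list estimators and $q^M$ over all estimators.

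## 1 Introduction

A genomic study rarely starts from nothing. Its sample may be small, but earlier studies of the same disease have usually published lists of implicated genes. Such lists are incomplete, and different lists tend to omit different genes. Taken together they can be far more informative than any one of them, which is a main reason for building methods that accept several priors.

Jiang, He and Zhang (2016) introduced the Prior Lasso for one list. It first fits a Lasso that leaves the listed variables unpenalized, and then uses the fitted values as additional responses. Xu, Liang, Ma and Zhang (2026) proposed the adaptive Multi-Prior Lasso (MPL), which carries out the first step for every list and combines the fits with entropy-regularized weights. Their main theorem gives a minimizer with no false positives and sup-norm error $O_p(n^{-\gamma}\log n/(1+\eta))$, where $\gamma\in(0,1/2]$ and $\eta$ is the weight on the priors. The gain requires some prior to be accurate by itself. Their toy example suggests a further benefit, from lists that are individually incomplete but complementary.

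Our goal is to measure this further benefit exactly. We allow the weights and all tuning parameters to be chosen with knowledge of the data and the true coefficients. The resulting lower bounds therefore apply to entropy weights, to cross-validation, and to any rule that might replace them.

Sharp results are available without priors. Su and Candès (2016) obtained the minimax error $2\sigma^2s\log(p/s)/n$ under Gaussian design; see also Guo et al. (2024). Bellec (2018) bounded the Lasso error from below, including under data-driven tuning, by showing that a small penalty admits noise and a large one creates bias. Our argument uses the same dichotomy. Lecué and Shang (2026) obtained instance-wise rates for the Lasso with general tuning. For several lists, Needell, Saab and Woolf (2017) gave recovery guarantees for weighted $\ell_1$ minimization. These analyses concern a single penalized fit. MPL composes $M+1$ fits of the same data, and the first $M$ may be badly under-regularized even when the last is sparse. We know of no earlier sharp bound on the gain from combining lists in this way.

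This paper makes three contributions, all for the linear model with independent Gaussian covariates and under the conditions of Section 2.2. First, we give matching first-order bounds on the best MPL error in the three criteria used by Xu et al.: $\ell_1$ error, squared error and sup-norm error. Second, we deduce sharp limits on the gain over the best single list. In particular, for a bounded number of lists, joint coverage of the support does not give a better sup-norm rate than the Lasso. Third, for independent lists we compute the minimax risk. We also show that part of the shortfall is shared by every method that processes the lists separately and adds up the results.

Section 2 describes the method and states its limits. Section 3 compares it with other uses of the same lists. Section 4 discusses the scope of the results. Proofs are in the appendices.

## 2 Methodology

Assume
$$Y=X\beta^*+\sigma\varepsilon,$$
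where $X\in\mathbb R^{n\times p}$ and $\varepsilon\in\mathbb R^n$ have independent $N(0,1)$ entries. As in the theory of Xu et al., there is no intercept. Let $S$ be the support of $\beta^*$ and $s=|S|$. The lists $\mathcal X_1,\dots,\mathcal X_M\subset\{1,\dots,p\}$ are nonrandom, or independent of $(X,\varepsilon)$ and conditioned on. They may contain irrelevant variables. In this model, $\|\hat\beta-\beta^*\|_2^2$ is also the excess mean squared error of prediction on a new observation.

### 2.1 Multi-Prior Lasso with variable lists

The first stage computes, for each list,
$$\hat\beta_m\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+\nu_m\sum_{j\notin\mathcal X_m}|\beta_j|.\tag{1}$$
Given a probability vector $w=(w_1,\dots,w_M)$, the second stage computes
$$\hat\beta\in\arg\min_\beta\ \frac1{2n}\|Y-X\beta\|_2^2+\frac{\eta}{2n}\sum_{m=1}^Mw_m\|X(\hat\beta_m-\beta)\|_2^2+\lambda\|\beta\|_1.\tag{2}$$
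MPL adds $\tau\sum_mw_m\log w_m$ to (2) and minimizes over $(\beta,w)$.

Let $\mathcal F$ be the set of all solutions of (2), as $\nu_1,\dots,\nu_M\ge0$, $\eta\ge0$, $\lambda>0$ and $w$ vary. Since (2) is convex in $\beta$, this set contains the coefficient vector of every local minimizer of the MPL objective and every update of its alternating algorithm. It also contains the Lasso, the Prior Lasso for each list, and the equal-weight version.

Define
$$L=\log(p/s),\qquad t_n=\sigma\sqrt{2L/n},\qquad a_j=\min(|\beta_j^*|,t_n),\qquad \pi_j(w)=\sum_{m:\,j\notin\mathcal X_m}w_m .$$
Here $t_n$ is the noise threshold, and $\pi_j(w)$ is the total weight of the lists that miss variable $j$. The error will be governed by
$$\mathcal D_r=\min_w\big\|\big(a_j\pi_j(w)\big)_{j\in S}\big\|_r,\qquad r\in\{1,2,\infty\},\tag{3}$$
where the minimum is over probability vectors. If every signal is at least $t_n$, then $\mathcal D_r/t_n$ is the $\ell_r$ distance from the indicator of $S$ to the convex hull of the indicators of $S\cap\mathcal X_1,\dots,S\cap\mathcal X_M$.

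**Remark 1.** The optimality conditions of (1) and (2) give
$$\frac1nX^\top(Y-X\hat\beta)=\frac{\lambda}{1+\eta}\zeta+\frac{\eta}{1+\eta}\sum_mw_m\nu_m\zeta_m,$$
where $\zeta$ and $\zeta_m$ are subgradients of the penalties and $\zeta_m$ vanishes on $\mathcal X_m$. This identity explains the form of (3). The total shrinkage must reach $t_n$ to suppress noise, and each list exempts its variables only from its own share of that total.

**A Toy Example.** Take two lists of length $O(s)$ that contain complementary halves of $S$, with all signals at least $t_n$. Relative to the best Lasso, either list multiplies both the $\ell_1$ error and the squared error by $1/2$. By the results below, the best factors with both lists are $1/2$ and $1/4$. Thus the squared error remains of order $\sigma^2sL/n$, whereas least squares on the union of the lists has squared error $O_p(\sigma^2s/n)$. Xu et al. report a finite example of this kind, with correlated covariates. Their $\ell_1$ errors are $1.695$ for the Lasso, $0.919$ for one list and $0.871$ for both, giving ratios $0.54$ and $0.51$.

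### 2.2 Statistical properties

Limits are taken as $n\to\infty$. We use the following conditions.

**Condition 1.** $s\to\infty$, $p\ge n$, $p/s\to\infty$, $sL=o(n)$, and $\|\beta^*\|_2\le B\sigma$ for a constant $B>0$.

**Condition 2.** $\log M=o(L)$ and $\max_m|\mathcal X_m|=o(n)$.

**Condition 3.** $\max_m|\mathcal X_m|=O(s)$.

**Condition 4.** $\log s=o(\log p)$ and $s^2\log p=o(n)$.

Condition 1 is the usual sparse regime with a bounded signal-to-noise ratio. It imposes no minimum signal strength. Condition 2 permits a diverging number of lists with arbitrary overlaps. Condition 3 is used only to attain the bounds, and Condition 4 only for the sup norm.

Fix any sequence $K\ge2s$ with $KL=o(n)$, and put
$$\mathcal F_1=\mathcal F,\qquad \mathcal F_2=\{\hat\beta\in\mathcal F:\|\hat\beta\|_0\le K\},\qquad \mathcal F_\infty=\{\hat\beta\in\mathcal F:\hat\beta_{S^c}=0\}.$$
The class $\mathcal F_2$ excludes very large final models. The class $\mathcal F_\infty$ imposes the selection property in the theorem of Xu et al. None of the classes restricts the first-stage fits. We set $s^{1/\infty}=1$.

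**Theorem 2.1.** *Let $r\in\{1,2,\infty\}$. Assume Conditions 1 and 2, and also Condition 4 if $r=\infty$. Then*
$$\inf_{\hat\beta\in\mathcal F_r}\|\hat\beta-\beta^*\|_r\ \ge\ \mathcal D_r-o_p(t_ns^{1/r}).$$

**Theorem 2.2.** *Assume the hypotheses of Theorem 2.1 and Condition 3. Fix $\delta\in(0,1)$, and take $\nu_m=(1+\delta)t_n$, $\eta=n$ and $\lambda=(1+\eta)\delta t_n$. With probability tending to one, simultaneously for all $w$, every solution of (2) belongs to $\mathcal F_r$ and satisfies*
$$\Big|\,\|\hat\beta-\beta^*\|_r-\big\|(a_j\pi_j(w))_{j\in S}\big\|_r\Big|\le3\delta t_ns^{1/r}.$$
*Consequently, $\inf_{\hat\beta\in\mathcal F_r}\|\hat\beta-\beta^*\|_r=\mathcal D_r+o_p(t_ns^{1/r})$.*

The tuning in Theorem 2.2 essentially returns the average $\sum_mw_m\hat\beta_m$. To first order, the second stage cannot improve on the best such average.

When equal weights minimize (3), the entropy-weighted estimator itself attains the bound as $\delta\downarrow0$. Its weights are proportional to $\exp\{-\eta\|X(\hat\beta_m-\hat\beta)\|_2^2/(2n\tau)\}$, and all fitted vectors have norm $O(\|Y\|_2)$. Hence $\eta=n$ and $\tau=n^2\sigma^2$ give $w_m=(1+o_p(1))/M$.

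The theorems apply also to one list, or to one empty list. Up to $o_p(st_n^2)$, the best squared errors of sparse Lasso fits and of sparse Prior Lasso fits with list $m$ are therefore
$$R_0=\sum_{j\in S}a_j^2\qquad\text{and}\qquad R_m=\sum_{j\in S\setminus\mathcal X_m}a_j^2 .$$

**Corollary 2.3.** *The first-order errors satisfy the following.*

*(i) $\mathcal D_1=\min_m\sum_{j\in S\setminus\mathcal X_m}a_j$, which is the value for the best single list.*

*(ii) (Square law.) With $q=\min_mR_m/R_0$,*
$$\mathcal D_2^2\ge\max(q^2,\ q/M)\,R_0 .$$
*Suppose the $a_j$, $j\in S$, are equal. Then $\mathcal D_2^2=q^2R_0$ if each list misses a fraction $k/M$ of $S$ and each true variable is missed by exactly $k$ lists. Also, $\mathcal D_2^2=qR_0/M$ if the lists miss disjoint subsets of equal size. Equal weights are optimal in both cases.*

*(iii) If $|\beta_j^*|\ge t_n$ for all $j\in S$, then $\mathcal D_\infty=(1-1/\rho)\,t_n$, where*
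$$\rho=\inf\Big\{\sum_my_m:\ y\ge0,\ \sum_{m:\,j\in\mathcal X_m}y_m\ge1\ \text{ for all }j\in S\Big\}\in[1,\infty].$$
*If moreover no list contains $S$, then $\mathcal D_\infty\ge t_n/M$.*

Part (iii) marks the limit of the factor $(1+\eta)^{-1}$ in the theorem of Xu et al. Suppose that $M$ is bounded and every list omits a true variable. In the setting of (iii), no choice of $\eta$ then improves the sup-norm rate $\sqrt{\log p/n}$, even if the lists jointly cover $S$. This does not contradict their theorem. It shows that their assumption of an individually accurate prior cannot be weakened to joint coverage.

## 3 Comparison with Alternatives

We now ask how much information the lists contain. Fix $M\ge1$ and $q\in(0,1)$. Suppose each list includes each true variable independently with probability $1-q$ and includes no other variable. By the law of large numbers, uniformly in $w$,
$$\frac1s\sum_{j\in S}\pi_j(w)^2\to q^2+q(1-q)\|w\|_2^2\quad\text{in probability}.\tag{4}$$
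Under Condition 1, with all signals at least $t_n$, the best squared error in $\mathcal F_2$ is thus $\{q^2+q(1-q)/M+o_p(1)\}\,st_n^2$.

For an estimator based on the data and the lists, define
$$\mathcal R(\hat\beta)=\sup_{\|\beta^*\|_0\le s,\ \|\beta^*\|_2\le B\sigma}\frac{E\|\hat\beta-\beta^*\|_2^2}{st_n^2},$$
where the expectation includes the lists. A *single-list estimator* is any measurable function $F_m(X,Y,\mathcal X_m)$. An estimator is *additive* if it is a sum $\sum_mF_m$ of single-list estimators. Estimators may depend on $s,\sigma,B,q$ and $M$.

**Theorem 3.1.** *Let $(n,p,s)$ satisfy Condition 1, and let the lists be generated as above.*

*(i) The infimum of $\mathcal R$ over all estimators converges to $q^M$.*

*(ii) The infimum of $\mathcal R$ over additive estimators converges to $q/\{q+M(1-q)\}$.*

*(iii) Suppose each $F_m$ is asymptotically minimax for its own list, that is, $\mathcal R(F_m)\to q$. For any probability vector $\hat w$ depending on the data and all the lists,*
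$$\liminf\ \mathcal R\Big(\sum_m\hat w_mF_m\Big)\ge q^2+q(1-q)/M .$$

**Table 1.** Limiting squared error divided by $st_n^2$, for $q=1/2$.

| Method | $M=1$ | $M=2$ | $M=4$ | $M=8$ | $M\to\infty$ |
|---|---|---|---|---|---|
| Best sparse MPL fit | 1/2 | 3/8 | 5/16 | 9/32 | 1/4 |
| Additive minimax | 1/2 | 1/3 | 1/5 | 1/9 | 0 |
| Unrestricted minimax | 1/2 | 1/4 | 1/16 | 1/256 | 0 |

However large the fixed number of lists, sparse MPL fits do no better in the worst case than an optimal procedure given two of them. Part (iii) shows that this is not only a matter of Lasso bias, since averaging any individually minimax estimators meets the same limit.

The proof also shows what removes the limit. The value in (ii) is attained by a linear combination of the fits (1) that gives negative weight to the ordinary Lasso. The value in (i) is attained by applying (1) once, to the union of the lists. Apart from a truncation used to control expectations, neither procedure needs more than Lasso fits.

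## 4 Discussion

For variable-list priors under independent Gaussian design, we have determined the first-order limit of MPL. Better weights or better tuning cannot move it, because it comes from averaging fits that each see one list. When short lists are complementary, merging them before fitting can be much more effective.

The linear model is a special case of the generalized linear models of Xu et al., so the lower bounds constrain any guarantee for their method that covers this case. We have not computed the constants for logistic regression or correlated covariates. The results do not cover priors that supply coefficient values, or refitting after selection. We have not removed the sparsity restriction in $\mathcal F_2$, nor determined when entropy weights reach an unequal minimizer of (3). Finally, the expansions have additive remainders, so they do not identify the order of the error when $\mathcal D_r=o(t_ns^{1/r})$.

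## Appendix A. Proofs for Section 2

Replace $X$ by $X/\sqrt n$, $Y$ by $Y/\sigma$, and $\beta$ by $\theta=\sqrt n\beta/\sigma$, and rescale the penalties accordingly. Then $Y=X\theta^*+\varepsilon$, the columns $x_j$ are $N(0,I/n)$, $\|\theta^*\|_2\le B\sqrt n$, and the threshold is $t=\sqrt{2L}$. Now $a_j=\min(|\theta_j^*|,t)$, and $t\sqrt s=o(\sqrt n)$.

Write $\xi=X^\top\varepsilon$, $\mathrm{clip}_\nu(x)=\max\{-\nu,\min(x,\nu)\}$ and $\mathrm{soft}_\nu(x)=x-\mathrm{clip}_\nu(x)$. Unmarked norms are Euclidean. "W.h.p." means with probability tending to one. All $o(\cdot)$ and $O(\cdot)$ terms are uniform over lists, coordinates, weights and the tuning parameters under consideration.

Let $u_m=Y-X\hat\theta_m$, $v_m=\eta w_m/(1+\eta)$ and $\lambda'=\lambda/(1+\eta)$. Problem (2) is the Lasso with penalty $\lambda'$ and response
$$\widetilde Y=Y-\sum_mv_mu_m,\qquad\text{where }\sum_mv_m\le1.\tag{5}$$

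### A.1 Design inequalities

We use the inequalities of Chevet and Gordon together with Gaussian concentration (Gordon, 1985, 1988). Let $G$ be a standard Gaussian matrix with $k$ rows, let $T$ be a subset of the unit ball, and let $\omega(T)=E\sup_{c\in T}\langle g,c\rangle$ for a standard Gaussian vector $g$. Each of the bounds
$$\sup_{c\in T}\|Gc\|\le\sqrt k+\omega(T)+x,\qquad \inf_{c\in T}\|Gc\|\ge\sqrt{k-1}-\omega(T)-x\tag{6}$$
holds with probability at least $1-e^{-x^2/2}$. The second requires $T$ to lie in the unit sphere.

**Lemma A.1.** *Let $J\supset S$ be nonrandom with $|J|=o(n)$, and put $h=\sqrt{|J|+L}$. With probability at least $1-Ce^{-2L}$, for all $c\in\mathbb R^p$:*

*(a) $\|c\|\le2\|Xc\|+4tn^{-1/2}\|c_{J^c}\|_1$;*

*(b) $|\langle\varepsilon,Xc\rangle|\le(1+o(1))\,t\|c_{J^c}\|_1+Ch\|Xc\|$;*

*(c) $\|\{(X^\top X-I)c\}_J\|\le Cn^{-1/2}\,(h\|c\|+t\|c_{J^c}\|_1)$.*

*Part (c) also holds if one row of $X$ is deleted.*

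*Proof.* Note that $h=o(\sqrt n)$. For any $g$,
$$|\langle g,c\rangle|\le t\|c_{J^c}\|_1+\Omega(g)\|c\|,\qquad\Omega(g)^2=\|g_J\|^2+\sum_{j\notin J}(|g_j|-t)_+^2.\tag{7}$$
For standard Gaussian $g$ we have $E(|g_j|-t)_+^2\le e^{-t^2/2}=s/p$, so $E\Omega(g)\le\sqrt{2|J|}$. We use (6) with $x=2\sqrt L$.

(a) Let $T$ consist of the unit vectors with $t\|c_{J^c}\|_1\le\sqrt n/4$. By (7), $\omega(T)\le\sqrt n/4+o(\sqrt n)$. Hence $\|Xc\|\ge1/2$ on $T$. For unit vectors outside $T$, the last term in (a) exceeds one.

(b) We have $\xi=(\|\varepsilon\|/\sqrt n)\,g$ with $g$ standard Gaussian. Since $\Omega$ is 1-Lipschitz, $\Omega(g)\le Ch$ and $\|\varepsilon\|/\sqrt n=1+o(1)$ with the required probability. Insert (a) into (7).

(c) By (6), $\|X_J^\top X_J-I\|_{\rm op}\le Ch/\sqrt n$. Given $X_J$, we can write $X_J^\top X_{J^c}=n^{-1/2}(X_J^\top X_J)^{1/2}G$, where $G$ is standard Gaussian with $|J|$ rows. The set $\{c\in\mathbb R^{J^c}:\|c\|\le1,\ t\|c\|_1\le h\}$ has $\omega\le Ch$ by (7). Then (6) and homogeneity give $\|Gc\|\le C(h\|c\|+t\|c\|_1)$. Add the two bounds. The argument is unchanged with $n-1$ rows. ∎

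Since $\log M=o(L)$, w.h.p. the lemma holds simultaneously for $J=S$ and all $J=S\cup\mathcal X_m$. Also, w.h.p.,
$$\|\varepsilon\|^2=n+o(n),\qquad\langle Y,\varepsilon\rangle=n+o(n),\qquad\|Y\|\le C\sqrt n,\qquad\|\xi_S\|\le2\sqrt s.\tag{8}$$
Under Condition 4 we have $L\sim\log p$, and Bernstein's inequality with a union bound gives, w.h.p.,
$$\max_{i,j}|(X^\top X-I)_{ij}|\le C\sqrt{\log p/n}=o(1/s).\tag{9}$$

### A.2 First-stage scores for every tuning parameter

Fix $\delta\in(0,1)$. Let $H$ consist of the first $\lceil s/\delta^2\rceil$ indices $j\notin S$ with
$$(1-\delta)t\le|\xi_j|\le t,$$
and let $H$ be empty if there are too few. Given $\varepsilon$ with $\|\varepsilon\|^2=n+o(n)$, the number of eligible indices is binomial. For large $n$ its mean is at least $(p-s)e^{-(1-\delta/2)^2L}$, which is of larger order than $s$. Thus w.h.p. $|H|=\lceil s/\delta^2\rceil$.

Let $u_m(\nu)$ be the first-stage residual at tuning $\nu$. Put $z_{mj}(\nu)=\langle x_j,u_m(\nu)\rangle$ and $\phi(\nu)=\min(1,\nu/t)$. The optimality conditions give $z_{mj}=0$ for $j\in\mathcal X_m$ and $|z_{mj}|\le\nu$ otherwise.

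**Lemma A.2.** *Under Conditions 1 and 2, there are random variables $W_j\ge0$ with $\|W_{S\cup H}\|=o_p(t\sqrt s)$ such that w.h.p., for all $m$ and all $\nu\ge0$,*
$$\operatorname{sgn}(\theta_j^*)\,z_{mj}(\nu)\ge\phi(\nu)a_j-o(t)-W_j\qquad(j\in S\setminus\mathcal X_m),\tag{10}$$
$$|z_{mj}(\nu)|\le\phi(\nu)t+o(t)+W_j\qquad(j\in H).\tag{11}$$
*Under Condition 4, also $\max_{j\in S}W_j=o_p(t)$.*

*Proof.* We combine the projection form of the Lasso residual (Tibshirani and Taylor, 2012) with the device of leaving out one covariate (El Karoui et al., 2013; Javanmard and Montanari, 2018).

*Step 1: leaving out a covariate.* The optimality conditions say that $u_m(\nu)$ is the projection of $Y$ onto
$$\mathcal C_m(\nu)=\{u:\ \langle x_i,u\rangle=0\text{ for }i\in\mathcal X_m,\ \ |\langle x_i,u\rangle|\le\nu\text{ for }i\notin\mathcal X_m\}.$$
Let $\mathcal C_{mj}(\nu)$ be this set without constraint $j$, and let $u_{mj}(\nu)$ be the projection of $Y$ onto it. This vector depends only on $(X_{-j},Y)$. All these sets contain zero, so each projection $u$ satisfies $\|u\|\le\|Y\|$ and $\|Y-u\|\le\|Y\|$.

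For $j\notin\mathcal X_m$,
$$z_{mj}(\nu)=\mathrm{clip}_\nu\big(\langle x_j,u_{mj}(\nu)\rangle\big).\tag{12}$$
Indeed, if $|\langle x_j,u_{mj}\rangle|\le\nu$, the two projections coincide. Suppose $\langle x_j,u_{mj}\rangle>\nu$ but $z_{mj}<\nu$. A short step from $u_m$ toward $u_{mj}$ would then stay in $\mathcal C_m(\nu)$ and reduce the distance to $Y$, which is impossible. The negative case is symmetric.

*Step 2: the independent part of $x_j$.* Define
$$g_j=x_j-\theta_j^*\varepsilon/n\quad(j\in S),\qquad g_j=x_j-\xi_j\varepsilon/\|\varepsilon\|^2\quad(j\notin S),$$
and $W_j=\max_m\sup_{\nu\ge0}|\langle g_j,u_{mj}(\nu)\rangle|$.

For $j\in S$, the Gaussian vectors $g_j$ and $\theta_j^*x_j+\varepsilon$ are uncorrelated. Hence $g_j$ is independent of $(X_{-j},Y)$, on which we condition. For $j\notin S$, we condition on $(X_{-j},\varepsilon,\xi_j)$, which determines both $Y$ and $H$. In either case the paths $u_{mj}(\cdot)$ are fixed, and $g_j$ is centered Gaussian with covariance at most $(1+B^2)I/n$.

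The sets $\mathcal C_{mj}(\nu)$ increase with $\nu$. For $\nu\le\nu'$, the projection inequality therefore gives
$$\|u_{mj}(\nu)-u_{mj}(\nu')\|^2\le\|Y-u_{mj}(\nu)\|^2-\|Y-u_{mj}(\nu')\|^2 .$$
So the increments of $\langle g_j,u_{mj}(\nu)\rangle$ are dominated by those of a time-changed Brownian motion on an interval of length $(1+B^2)\|Y\|^2/n$. On $\{\|Y\|\le C\sqrt n\}$, the Sudakov–Fernique inequality bounds the expected supremum by a constant. Gaussian concentration and a union bound then give the conditional estimate
$$P\{W_j>C(1+x)\}\le2Me^{-x^2/2}.$$
It follows that
$$E\big[\|W_{S\cup H}\|^2\,1\{\|Y\|\le C\sqrt n\}\big]=O(s\log(2M))=o(st^2).$$
Under Condition 4, $\log(Ms)=o(t^2)$, and a union bound over $S$ gives the claim about the maximum.

*Step 3: a feasible approximation to the noise.* Let $t'=(1+o(1))t$ be the coefficient in Lemma A.1(b) for $J=S\cup\mathcal X_m$. Let $c$ be a first-stage fit to the response $\varepsilon$ at tuning $t'$. Its optimality conditions give
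$$\|Xc\|^2=\langle\varepsilon,Xc\rangle-t'\|c_{\mathcal X_m^c}\|_1\le Ch\|Xc\| .$$
Thus $\varepsilon_m=(t/t')(\varepsilon-Xc)$ lies in $\mathcal C_m(t)$, and $\|\varepsilon_m-\varepsilon\|=o(\sqrt n)$.

*Step 4: the noise left in the residual.* Write $u=u_{mj}(\nu)$, $\phi=\phi(\nu)$ and $\kappa=\langle\varepsilon,u\rangle/n$. Then $\kappa=O(1)$. We claim that, for some $\delta_n\to0$,
$$\langle X\theta^*,u\rangle\le\nu\|\theta^*\|_1\quad\Longrightarrow\quad\phi-\delta_n\le\kappa\le1+\delta_n.\tag{13}$$
Choose $A_n\to\infty$ with $A_nt\sqrt s=o(\sqrt n)$.

First let $\nu\le A_nt$. Since $\|\theta^*\|_1\le B\sqrt{ns}$, the hypothesis gives $\langle Y,u\rangle\le n\kappa+o(n)$. By (8) and Step 3,
$$\langle Y,\varepsilon_m\rangle=n+o(n),\qquad\langle u,\varepsilon_m\rangle=n\kappa+o(n),\qquad\|u\|^2\ge n\kappa^2-o(n).$$
The vector $\phi\varepsilon_m$ lies in $\mathcal C_{mj}(\nu)$. Hence
$$0\ge n^{-1}\langle Y-u,\phi\varepsilon_m-u\rangle\ge(\kappa-\phi)(\kappa-1)-o(1),$$
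which proves (13) in this case.

If $\nu>A_nt$, both vectors $(1-t/\nu)u\pm\varepsilon_m$ lie in $\mathcal C_{mj}(\nu)$. The projection inequality gives $|\langle Y-u,\varepsilon_m\rangle|\le\|Y\|^2/A_n=o(n)$. So $\kappa=1+o(1)$, and (13) holds again.

*Step 5: conclusion.* Let $j\in S\setminus\mathcal X_m$, and by symmetry suppose $\theta_j^*>0$. If $\phi\le\delta_n$, then $|z_{mj}|\le\delta_nt$ and (10) is immediate. If $\langle x_j,u\rangle>\nu$, then $z_{mj}=\nu\ge\phi a_j$ by (12). In the remaining case the hypothesis of (13) holds, and (12) gives
$$z_{mj}\ge\langle x_j,u\rangle\ge\theta_j^*\kappa-W_j\ge(\phi-\delta_n)a_j-W_j .$$
This proves (10).

For $j\in H\setminus\mathcal X_m$, the hypothesis of (13) holds because $\theta_j^*=0$. Therefore $|\langle x_j,u\rangle|\le(1+o(1))t+W_j$, and (12) gives (11). For $j\in H\cap\mathcal X_m$ the score is zero. ∎

### A.3 Proof of Theorem 2.1

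Let $\hat\theta$ be a rescaled member of $\mathcal F_r$, and put $\Delta=\hat\theta-\theta^*$. Since $\mathcal D_r\le ts^{1/r}$, we may assume $\|\Delta\|_r\le ts^{1/r}$. For $r=1$ and $r=\infty$ this gives $\|\Delta\|_1\le st$. For $r=2$, the vector $\Delta$ has at most $K+s$ nonzero entries. In all three cases,
$$\|\Delta\|_1\le t\sqrt{s(K+s)}=o(\sqrt{ns}),\qquad\|\Delta_H\|_1\le\delta t|H|.\tag{14}$$
By (5), $\|\widetilde Y\|\le2\|Y\|$, and so $\|X\hat\theta\|\le4\|Y\|$. Hence $\|X\Delta\|=O(\sqrt n)$, and Lemma A.1(a) gives $\|\Delta\|=O(\sqrt n)$.

*Step 1: interactions between covariates are negligible.* Put $\chi=(X^\top X-I)\Delta$. Given $(\varepsilon,\xi)$, rotational invariance gives
$$X^\top X=\xi\xi^\top/\|\varepsilon\|^2+\widetilde X^\top\widetilde X,$$
where $\widetilde X$ has $n-1$ rows and independent $N(0,1/n)$ entries. Under this conditioning $J=S\cup H$ is fixed, and its $h$ is $o(t\sqrt s)$. Lemma A.1(c), applied to $\widetilde X$, yields
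$$\|\chi_J\|\le\frac{\|\xi_J\|\,|\langle\xi,\Delta\rangle|}{\|\varepsilon\|^2}+\frac C{\sqrt n}\big(h\|\Delta\|+t\|\Delta\|_1\big).$$
Here $\|\xi_J\|=O(t\sqrt s)$. Also $|\langle\xi,\Delta\rangle|=o(n)$, by (14) and Lemma A.1(b) for the set $S$. Thus
$$\|\chi_{S\cup H}\|=o(t\sqrt s).\tag{15}$$

*Step 2: the total shrinkage reaches the threshold.* The optimality conditions for the response (5) read
$$\Delta_j=\xi_j-\chi_j-\sum_mv_mz_{mj}(\nu_m)-\lambda'\zeta_j,\qquad\zeta\in\partial\|\hat\theta\|_1.\tag{16}$$
Write $\phi_m=\phi(\nu_m)$. For $j\in H$, (11) and (16) give
$$(1-\delta)t\le|\Delta_j|+|\chi_j|+W_j+\lambda'+t\sum_mv_m\phi_m+o(t).$$
Average over $H$, and use (14), (15) and Lemma A.2. W.h.p.,
$$1-\sum_mv_m\phi_m\le\lambda'/t+2\delta+o(1).$$
Choose a probability vector $w'$ with $w'_m\ge v_m\phi_m$ for all $m$. Then
$$\pi_j(w')\le\sum_{m:\,j\notin\mathcal X_m}v_m\phi_m+\lambda'/t+2\delta+o(1).\tag{17}$$

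*Step 3: the resulting bias.* Let $j\in S$. If $\hat\theta_j\theta_j^*\le0$, then $|\Delta_j|\ge|\theta_j^*|\ge a_j\pi_j(w')$. Otherwise $\zeta_j=\operatorname{sgn}(\theta_j^*)$, and (10) and (16) give
$$|\Delta_j|\ge a_j\sum_{m:\,j\notin\mathcal X_m}v_m\phi_m+\lambda'-o(t)-|\xi_j|-|\chi_j|-W_j .$$
By (17) and $a_j\le t$, in both cases
$$|\Delta_j|\ge a_j\pi_j(w')-3\delta t-\big(|\xi_j|+|\chi_j|+W_j\big).$$

The terms in parentheses form a vector on $S$ with $\ell_2$ norm $o_p(t\sqrt s)$, and hence with $\ell_1$ norm $o_p(ts)$. For $r=\infty$ their maximum is $o_p(t)$. This follows from Lemma A.2, from $\max_{j\in S}|\xi_j|=O_p(\sqrt{\log s})$, and from (9) with $\|\Delta\|_1\le st$. Taking norms gives
$$\|\Delta\|_r\ge\mathcal D_r-(3\delta+o_p(1))\,ts^{1/r}$$
uniformly over $\mathcal F_r$. Since $\delta$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Theorem 2.2

**Lemma A.3.** *Let $|A|=O(s)$, and suppose the conclusions of Lemma A.1 hold for $J=S\cup A$. Let $b$ be supported on $S$ and let $\nu\asymp t$. Suppose that, for a constant $\gamma>0$ and all $c$,*
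$$\langle e,Xc\rangle\le(1-\gamma)\nu\|c_{J^c}\|_1+o(t\sqrt s)\|Xc\| .$$
*Put $d_j=\mathrm{clip}_\nu(b_j)1\{j\notin A\}$. Every minimizer of $\frac12\|Xb+e-X\theta\|^2+\nu\|\theta_{A^c}\|_1$ has the form $b-d+c$, with*
$$\|Xc\|+\|c\|=o(t\sqrt s),\qquad\|c\|_1=o(ts).$$

*Proof.* The vector $z=X^\top(e+Xd-Xc)$ is a subgradient of the penalty at the minimizer, and $d$ is a subgradient at $b-d$. Monotonicity gives $(z_j-d_j)c_j\ge0$ on $J$. Off $J$ this product equals $\nu|c_j|$. Summing,
$$\|Xc\|^2+\nu\|c_{J^c}\|_1\le\langle e,Xc\rangle+\langle d,(X^\top X-I)c\rangle .$$
Since $\|d\|\le\nu\sqrt s$, Lemma A.1(c) and (a) bound the last term by $o(t\sqrt s)\|Xc\|+o(\nu)\|c_{J^c}\|_1$. Hence
$$\|Xc\|^2+\tfrac12\gamma\nu\|c_{J^c}\|_1\le o(t\sqrt s)\|Xc\| .$$
This gives $\|Xc\|=o(t\sqrt s)$ and $\|c_{J^c}\|_1=o(ts)$. Lemma A.1(a) and $|J|=O(s)$ give the remaining bounds. ∎

*First stage.* Let $\nu=(1+\delta)t$ and $b_{mj}=\theta_j^*-\mathrm{clip}_\nu(\theta_j^*)1\{j\notin\mathcal X_m\}$. By Lemma A.1(b), Lemma A.3 applies with $b=\theta^*$, $e=\varepsilon$, $A=\mathcal X_m$ and $\gamma=\delta/4$. Thus
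$$\|X(\hat\theta_m-b_m)\|=o(t\sqrt s),\qquad\|\hat\theta_m-b_m\|_1=o(ts).$$

*Second stage.* Put $b=\sum_mw_mb_m$ and $\bar\theta=\sum_mw_m\hat\theta_m$. Then $b$ is supported on $S$, and $b_j=\theta_j^*-\mathrm{clip}_\nu(\theta_j^*)\pi_j(w)$. Since $\eta=n$,
$$\|\widetilde Y-X\bar\theta\|=\Big\|\sum_mw_mu_m\Big\|\Big/(1+\eta)=o(1).$$
Hence $e=\widetilde Y-Xb$ has norm $o(t\sqrt s)$. Apply Lemma A.3 with $A=\emptyset$ and penalty $\lambda'=\delta t$. For $r=1,2$,
$$\|\hat\theta-\mathrm{soft}_{\lambda'}(b)\|_r=o(ts^{1/r}).\tag{18}$$
On $S$, the entries of $\theta^*-\mathrm{soft}_{\lambda'}(b)$ differ from $\operatorname{sgn}(\theta_j^*)a_j\pi_j(w)$ by at most $2\delta t$. Off $S$ they vanish. So (18) gives the stated error bound.

*Sparsity.* By (6) and a union bound, w.h.p. every submatrix of $X$ with $2s$ columns has operator norm at most $1+o(1)$. By Lemma A.3, the second-stage residual equals $X\mathrm{clip}_{\lambda'}(b)$ plus a vector of norm $o(t\sqrt s)$. Its norm is therefore at most $(1+o(1))\lambda'\sqrt s$. If $2s$ variables were active, their inner products with this residual would form a vector of norm $\lambda'\sqrt{2s}$, a contradiction. Thus $\|\hat\theta\|_0<2s\le K$.

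*Sup norm.* Assume Condition 4, and let $U=S\cup\bigcup_m\mathcal X_m$. Since $\log|U|=o(L)$, w.h.p. $\|\xi_U\|_\infty=o(t)$ and $\|\xi\|_\infty\le(1+o(1))t$.

By the optimality conditions, $\hat\theta_m$ is obtained by soft-thresholding $\hat\theta_m+X^\top u_m$, at level zero on $\mathcal X_m$ and at level $\nu$ elsewhere. By (9) and $\|\hat\theta_m-\theta^*\|_1=O(ts)$, this vector is within $o(t)$ of $\theta^*+\xi$ in sup norm. Considering $U$ and $U^c$ separately gives $\|\hat\theta_m-b_m\|_\infty=o(t)$.

Likewise,
$$\hat\theta=\mathrm{soft}_{\lambda'}\big(\bar\theta+(X^\top X-I)(\bar\theta-\hat\theta)+X^\top(\widetilde Y-X\bar\theta)\big).$$
Since $\|\bar\theta-\hat\theta\|_1=O(ts)$, the argument is within $o(t)$ of $b$ in sup norm. Hence $\hat\theta_{S^c}=0$, and (18) holds for $r=\infty$.

For the last assertion of the theorem, take $w$ to minimize (3), let $\delta\downarrow0$, and use Theorem 2.1. ∎

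### A.5 Proof of Corollary 2.3

(i) The function $\sum_ja_j\pi_j(w)$ is linear in $w$, so its minimum is attained at a vertex.

(ii) By the Cauchy–Schwarz inequality,
$$R_0\sum_ja_j^2\pi_j(w)^2\ge\Big(\sum_ja_j^2\pi_j(w)\Big)^2=\Big(\sum_mw_mR_m\Big)^2\ge q^2R_0^2 .$$
Dropping nonnegative cross terms gives $\sum_ja_j^2\pi_j(w)^2\ge\sum_mw_m^2R_m\ge qR_0/M$. With equal weights, $\pi_j=q$ for every $j\in S$ in the first example, and the cross terms vanish in the second.

(iii) We have $\max_{j\in S}\pi_j(w)=1-\min_{j\in S}\sum_{m:\,j\in\mathcal X_m}w_m$. Rescaling $y$ to a probability vector shows that the largest value of this minimum is $1/\rho$. Finally, some list has weight at least $1/M$, and any true variable that it misses has $\pi_j(w)\ge1/M$. ∎

## Appendix B. Proof of Theorem 3.1

We keep the scaling of Appendix A, fix $\delta\in(0,1)$, and write $D=q+M(1-q)$.

*Upper bounds in (i) and (ii).* Enlarge the support to a set $S$ of size $s$. For $A\subset S$, let $\hat\theta_A$ be the fit (1) with list $A$ and $\nu=(1+\delta)t$, projected onto the ball of radius $2B\sqrt n$. By Lemmas A.1 and A.3, with probability at least $1-Ce^{-2L}$ the projection is inactive and $\hat\theta_A$ is within $o(t\sqrt s)$ of the vector
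$$\big(\theta_j^*-\mathrm{clip}_\nu(\theta_j^*)1\{j\notin A\}\big)_j .$$
This holds uniformly in $\theta^*$ and $A$. The exceptional event contributes $O(ne^{-2L})=o(st^2)$ to the risks below, because $p\ge n$.

For $A=\bigcup_m\mathcal X_m$, a true variable is missed with probability $q^M$. The risk is therefore at most $\{(1+\delta)^2q^M+o(1)\}st^2$.

Next consider the additive estimator
$$D^{-1}\sum_m\hat\theta_{\mathcal X_m}+(1-M/D)\,\hat\theta_\emptyset .$$
Its leading error at a true variable is $-\mathrm{clip}_\nu(\theta_j^*)(1-N_j/D)$, where $N_j\sim\mathrm{Bin}(M,1-q)$ counts the lists containing $j$. Since
$$E(1-N_j/D)^2=\{q^2+Mq(1-q)\}/D^2=q/D,$$
its risk is at most $\{(1+\delta)^2q/D+o(1)\}st^2$. Let $\delta\downarrow0$ in both bounds.

*Lower bounds in (i) and (ii).* We use the standard block prior, as in Su and Candès (2016). Take $s$ disjoint blocks of $\lfloor p/s\rfloor$ coordinates. In each block, independently, place one signal of size $\alpha=(1-\delta)t$ at a uniform position. For large $n$ this prior is supported on the parameter set.

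Fix a block. Let $I$ be its signal position and $e_I$ the corresponding unit vector. Let $\mathcal G$ be generated by $X$, $Y$, and the signal positions and list entries in all other blocks. Subtracting the other signals from $Y$ leaves $Y'=\alpha x_I+\varepsilon$. The posterior probabilities of $I$ given $\mathcal G$ are
$$P_i\propto\exp\{\alpha\langle x_i,Y'\rangle-\alpha^2\|x_i\|^2/2\}.$$
Uniformly over the block, $\|x_i\|^2=1+o_p(1)$. Also $\langle x_I,Y'\rangle=\alpha+o_p(t)$. Given $(I,Y')$, the other inner products are independent $N(0,\|Y'\|^2/n)$ variables, so their maximum is $(1+o_p(1))t$. Some exponent therefore exceeds that of $I$ by $\alpha\delta t-o_p(t^2)$, and $P_I\to0$ in probability. Consequently, every $\mathcal G$-measurable vector $f$ satisfies
$$E\|f-\alpha e_I\|^2\ge\alpha^2\Big(1-E\sum_iP_i^2\Big)=\alpha^2(1-EP_I)=(1-o(1))\alpha^2.\tag{19}$$

The indicators $V_m=1\{I\in\mathcal X_m\}$ are independent Bernoulli$(1-q)$ variables, independent of $(\mathcal G,I)$. Given an estimator, let $f$ be the value it would take on this block if every $V_m$ were zero. This vector is $\mathcal G$-measurable. The risk on the block is at least $q^ME\|f-\alpha e_I\|^2$. Summing (19) over blocks and letting $\delta\downarrow0$ proves (i).

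An additive estimator equals $f+\sum_mV_mf_m$ on the block, where each $f_m$ is determined by $(\mathcal G,I)$. For real numbers $y,y_1,\dots,y_M$ with $T=\sum_my_m$,
$$E\Big(y+\sum_mV_my_m\Big)^2\ge\{y+(1-q)T\}^2+\frac{q(1-q)}MT^2\ge\frac qD\,y^2 .$$
Apply this to each coordinate, conditionally on $(\mathcal G,I)$. The block risk is at least $(q/D)E\|f-\alpha e_I\|^2$, and (19) proves (ii).

*Proof of (iii).* Under the same prior, the single-list estimator $G_m=\alpha1_{\mathcal X_m}$ has Bayes risk $qs\alpha^2$. The estimator $F_m$ has Bayes risk at most $(q+o(1))st^2$. Their midpoint has Bayes risk at least $(q-o(1))s\alpha^2$, by the preceding argument with $M=1$. The parallelogram identity gives
$$E\|F_m-G_m\|^2\le2qs(t^2-\alpha^2)+o(st^2)\le(4\delta+o(1))st^2 .$$
For any random probability vector $\hat w$, it follows that
$$E\Big\|\sum_m\hat w_m(F_m-G_m)\Big\|^2\le(4M\delta+o(1))st^2 .$$
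On the other hand, (4) gives
$$E\Big\|\sum_m\hat w_mG_m-\theta^*\Big\|^2\ge\alpha^2\,E\min_w\sum_{j\in S}\pi_j(w)^2=\Big\{q^2+\frac{q(1-q)}M+o(1)\Big\}s\alpha^2 .$$
Apply the triangle inequality in $L^2$, let $n\to\infty$, and then let $\delta\downarrow0$. ∎
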